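# A Short Convergence Proof for Edge-Assisted On-Sensor Information Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Burago and Levorato for learning on-sensor decision rules under a bandwidth constraint is revisited. We show that it is false as printed, even for a linear decision function and a smooth density, because nothing limits how fast the band used for gradient estimation may shrink. After adding one summability condition on the step sizes, we give a short, self-contained proof of all four of its conclusions. The proof needs no positivity assumption on the density. It also shows that the transmission probability converges to its target along the whole sequence of iterates.**

***Index Terms*—Information selection, stochastic approximation, probability constraints, penalty function method, supermartingales.**

## I. Introduction

A sensor in an Internet-of-Things system often can neither run an accurate classifier nor transmit everything it observes. Burago and Levorato [1] proposed to equip it with two threshold rules, one for classification and one for transmission, which an edge server tunes online. Their main result [1, Theorem 4] asserts that a penalized risk converges under this tuning, and that feasibility and stationarity are attained on subsequences. A related paper [2] treats latency-limited systems. We know of no proof of the theorem other than the one in [1].

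That theorem cannot be proved in its literal form, since Section III gives counterexamples. The algorithm estimates a gradient from the observations falling in a band of width $\varepsilon_t$ and applies it with learning rate $\gamma_{2,t}$. This estimator has second moment of order $1/\varepsilon_t$, a factor that is lost between (78) and (86) in [1]. We therefore add one condition on the step sizes. For the linear decision function of [1] and a Lipschitz density, the addition is just

$$\sum_t \gamma_{2,t}^2/\varepsilon_t<\infty. \tag{1}$$

This covers the continuously differentiable densities required by Lemma 1 of [1], on which the original proof relies. Merely continuous densities and nonlinear decision functions are covered too, with the condition expressed through a modulus of continuity.

We keep from [1] the Lyapunov function, the boundedness argument, and the observation that normalizing the parameters cannot increase the criterion. The three harder parts of that proof are replaced.

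- The risk variation is split in [1] into five expectations, three of which are bounded without proof. We write the loss as a product of two hinge functions and differentiate it.
- The gradient of the transmission probability and the bias of its estimator are derived in [1] from a cited surface-integral formula. We prove one identity that gives both.
- Feasibility is obtained in [1] from a sketched recurrence argument for the density at the threshold. We sum the threshold recursion, which could not stay bounded if a constraint violation persisted.

The tools are classical. The band estimator goes back to Raik [3], and general derivative formulas for probability functions are given by Uryas'ev [4]. Treating such an estimator as the gradient of a smoothed indicator is the mollifier method [5]. Andrieu, Cohen, and Vázquez-Abad [6] applied it to probability constraints and computed the variance of order $1/\varepsilon$; our treatment of the band is close to theirs. The descent argument is that of Robbins and Siegmund [7], with the remainder handled as for Hölder gradients in [8] and the bias as in [9]. Recent work on stochastic quadratic penalties [10] gives complexity bounds for a different algorithm under a constraint regularity condition, which is not assumed here.

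## II. Information Selection Problem

An observation $z$ has features $x\in\mathbb R^d$ and a label $I_1(z)\in\{0,1\}$. Given parameters $\tau=(\theta,\eta_0,\eta_1)$, the sensor computes $u\triangleq f(x,\theta)$. It transmits when $u>\eta_0$ and declares a positive when $u>\eta_1$. For a target transmission probability $\varphi_*\in[0,1]$, let

$$J\triangleq \mathbb 1[u>\eta_0]\big(\mathbb 1[u>\eta_1]-I_1(z)\big),$$

$$U(\tau)\triangleq\mathbb E\big[J\,(u-\eta_0)(u-\eta_1)\big],\qquad G(\tau)\triangleq\mathbb E\big[J\,\nabla_\tau\big((u-\eta_0)(u-\eta_1)\big)\big],$$

$$\varphi(\tau)\triangleq\Pr[u>\eta_0],\qquad W(\tau)\triangleq\tfrac12\big(\varphi(\tau)-\varphi_*\big)^2.$$

Here $U$ is the risk, $W$ is the penalty, and $G=(G_\theta,G_{\eta_0},G_{\eta_1})$ consists of the quasi-gradients of [1].

**Algorithm 1** (from [1]). *Fix $\kappa>0$ (written $-\widehat\psi_0$ in [1]) and $\tau_1$ with $\|\theta_1\|=1$. At time $t$, draw a new batch containing two sub-batches, all of fixed sizes. At the parameters $\tau_t$, compute*

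- *$\widehat G$, the batch average of $J\,\nabla_\tau((u-\eta_0)(u-\eta_1))$;*
- *$\widehat\varphi$, the average of $\mathbb 1[u>\eta_0]$ over the first sub-batch;*
- *$\widehat\psi$, the average of $\varepsilon_t^{-1}\mathbb 1[\eta_0<u\le\eta_0+\varepsilon_t]\nabla_\theta f$ over the second.*

*Then set*

$$\begin{aligned}
\tilde\theta_{t+1}&=\theta_t-\gamma_{1,t}\widehat G_\theta-\gamma_{2,t}(\widehat\varphi-\varphi_*)\widehat\psi,\\
\eta_{0,t+1}&=\eta_{0,t}+\kappa\gamma_{3,t}(\widehat\varphi-\varphi_*),\\
\tilde\eta_{1,t+1}&=\eta_{1,t}-\gamma_{1,t}\widehat G_{\eta_1},
\end{aligned}\tag{2}$$

$$\theta_{t+1}=\tilde\theta_{t+1}/\|\tilde\theta_{t+1}\|,\qquad \eta_{1,t+1}=\max\{\eta_{0,t+1},\tilde\eta_{1,t+1}\}.\tag{3}$$

With $r_t\triangleq\gamma_{1,t}/\gamma_{2,t}$, the hypotheses of [1] are the following.

**H1.** The observations are i.i.d., and the two sub-batches are independent.

**H2.** The function $f$ is continuously differentiable for $\theta\ne0$, with $\nabla_xf\neq0$ and $f(x,a\theta)=f(x,\theta)$ for $a>0$.

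**H3.** The features have a continuous density $p$ that vanishes outside a compact set $X$.

**H4.** The density has a positive surface integral over each level set of $f(\cdot,\theta)$ that meets the interior of $X$.

**H5.** The positive sequences $\varepsilon_t$, $\gamma_{1,t}$, $\gamma_{2,t}$, $\gamma_{3,t}$, $r_t$ are nonincreasing, and

$$\sum_t\big(\gamma_{1,t}^2+\gamma_{2,t}^2+\gamma_{3,t}^2\big)<\infty,\qquad \sum_t(\gamma_{1,t}+\gamma_{2,t})\,\varepsilon_t<\infty,\tag{4}$$

$$\sum_t r_t\gamma_{3,t}<\infty,\qquad\sum_t r_t^2\gamma_{2,t}=\infty,\qquad\sum_t\gamma_{3,t}=\infty.\tag{5}$$

The last two properties in H2 come from the standing choice $f=\langle x,\theta\rangle/\|\theta\|$ in [1], and are used there through Lemmas 1 and 3. Hypothesis H4 is printed as positivity of the probability of a level set. We read it as a surface integral, since that probability is zero.

The theorem of [1] claims that, almost surely,

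**C1.** $r_tU(\tau_t)+W(\tau_t)$ converges to a limit with finite expectation;

**C2.** $\liminf_t|\varphi(\tau_t)-\varphi_*|=0$;

**C3.** $\liminf_t|G_{\eta_1}(\tau_t)|=0$;

**C4.** $\liminf_t\|G_\theta(\tau_t)+r_t^{-1}\nabla_\theta W(\tau_t)\|=0$.

The norms in C3 and C4 spell out what [1] calls convergence on a subsequence.

Below, $C$ and $c$ are positive deterministic constants that do not depend on $t$ and may change between occurrences. We write $\mathbb E_t$ for expectation given the history up to $\tau_t$, and $a_+\triangleq\max\{a,0\}$.

## III. Gradient-Estimation Challenges

Section III-A contains the only lemma needed for the convergence proof. Sections III-B and III-C show why H1–H5 must be supplemented, and the proof does not depend on them.

### A. Gradients of the Risk and the Probability Function

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Concavity gives $\omega(as)\le a\omega(s)$ for $a\ge1$. A function $F$ is *$\omega$-continuous* if $\|F(v)-F(v')\|\le C\omega(\|v-v'\|)$. Bounded $\omega$-continuous functions include the bounded Lipschitz ones, and are closed under sums, products, and composition with Lipschitz maps.

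Fix a modulus for which $p$ and $\nabla f$ are $\omega$-continuous near $X\times\{\|\theta\|=1\}$. One exists by uniform continuity, so this is not an additional assumption. For Lipschitz $p$ and $\nabla f$, take $\omega(s)=s$.

**Lemma 1.** *Assume H1–H3, and let $K\triangleq\{\tau:\|\theta\|\ge1,\ |\eta_0|,|\eta_1|\le B\}$ for a constant $B$. On $K$, the gradients $\nabla U$, $\nabla\varphi$, and $\nabla W$ exist and are bounded and $\omega$-continuous, and $\nabla U=G$. Moreover, for $\|\theta\|=1$ and band width $\varepsilon$,*

$$\Pr[\eta_0<u\le\eta_0+\varepsilon]\le C\varepsilon,\qquad\|\mathbb E\widehat\psi-\nabla_\theta\varphi\|\le C\omega(\varepsilon).\tag{6}$$

*Proof.* By scale invariance, the gradients at $\theta$ are those at $\theta/\|\theta\|$ with the $\theta$-component multiplied by $1/\|\theta\|$. Both maps are bounded and Lipschitz on $K$, so by compactness it suffices to work near a fixed unit vector $\theta$.

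Near each point of $X$, some $\partial f/\partial x_i$ is bounded away from zero, so $u$ can replace $x_i$ as a coordinate. The inverse change of coordinates is Lipschitz, jointly with $\theta$. Use a smooth partition of unity to split $p$ into finitely many pieces $p_k$ supported in such neighborhoods. Integrate $(\nabla_\theta f,-1)\,p_k/|\partial f/\partial x_i|$ over the other $d-1$ coordinates at $u=s$, and sum over $k$. The result $\psi(\theta,s)$ is bounded and $\omega$-continuous, because the integrands are so and have bounded support. By Fubini's theorem,

$$\frac1\varepsilon\,\mathbb E\big[\mathbb 1[\eta_0<u\le\eta_0+\varepsilon]\,(\nabla_\theta f,-1)\big]=\frac1\varepsilon\int_{\eta_0}^{\eta_0+\varepsilon}\psi(\theta,s)\,ds=\psi(\theta,\eta_0)+O(\omega(\varepsilon)).\tag{7}$$

The last component of the first equality shows that $u$ has a uniformly bounded density, which gives the first bound in (6).

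By dominated convergence, we may differentiate under the expectation any integrand that is locally Lipschitz in $\tau$, uniformly in $z$, and differentiable whenever $u\notin\{\eta_0,\eta_1\}$. In particular, the left side of (7) is the gradient in $(\theta,\eta_0)$ of $\mathbb E\min\{1,(u-\eta_0)_+/\varepsilon\}$. As $\varepsilon\to0$, these functions tend to $\varphi$ and their gradients tend uniformly to $\psi$. Hence $\nabla_{(\theta,\eta_0)}\varphi=\psi$, and (7) gives the second bound in (6). The claims for $\nabla W=(\varphi-\varphi_*)\nabla\varphi$ follow.

The loss is another such integrand, since checking the two labels gives

$$J\,(u-\eta_0)(u-\eta_1)=(u-\eta_0)_+\,\big((1-2I_1(z))(u-\eta_1)\big)_+.\tag{8}$$

Thus $\nabla U=G$. Moving $\tau$ by a distance $s$ changes $J$ only if $u$ is within $Cs$ of a threshold, which has probability $O(s)$. The other factor in the definition of $G$ is bounded and $\omega$-continuous. Therefore so is $G$. □

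### B. Rare but Large Corrections

Both counterexamples use one observation per sub-batch, $\varphi_*=1/2$, and

$$\gamma_{1,t}=t^{-7/8},\qquad\gamma_{2,t}=t^{-3/4},\qquad\gamma_{3,t}=t^{-1}.\tag{9}$$

Then H5 holds for $\varepsilon_t=t^{-b}$ with any $b>1/4$. In both examples, all observations are negatives, $|f|\le2$ on $X$, and $\eta_{1,1}=3$. Consequently $J=0$ throughout, and $\theta_t$ moves only when the second observation of the batch hits the band.

**Proposition 2.** *There is an instance of H1–H5, with linear $f$ and infinitely differentiable $p$, in which almost surely C1 and C2 do not both hold.*

*Proof.* Let $X\subset\mathbb R^2$ be the unit disc centered at a unit vector $\mu$. Let $p$ be smooth, radially symmetric about $\mu$, and positive inside $X$. Take $f=\langle x,\theta\rangle/\|\theta\|$ and $\varepsilon_t=\gamma_{2,t}$. Then $\varphi(\tau_t)=F(D_t)$, where $D_t\triangleq\langle\mu,\theta_t\rangle-\eta_{0,t}$ and $F$ is a distribution function that increases strictly on $[-1,1]$, with $F(0)=1/2$.

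Since $U(\tau_t)=0$, C1 and C2 together force $D_t\to0$. The increments of $\eta_{0,t}$ tend to zero, so $D_t\to0$ in turn forces $\langle\mu,\theta_{t+1}-\theta_t\rangle\to0$.

Let $\theta_t^\perp$ be $\theta_t$ rotated by a right angle. A hit at $x$ gives

$$\theta_{t+1}=\frac{\theta_t+\lambda\theta_t^\perp}{\sqrt{1+\lambda^2}},\qquad\lambda=\pm\tfrac12\langle x,\theta_t^\perp\rangle,$$

with the sign set independently by the first observation.

Suppose $|D_t|+\varepsilon_t\le1/2$. Then each sign has probability at least $F(-1/2)>0$. The part of the band where $|\langle x-\mu,\theta_t^\perp\rangle|\le1/2$ and $|\langle x,\theta_t^\perp\rangle|\ge1/4$ has area at least $\varepsilon_t/2$, and $p\ge c$ on it. Write $\mu=a\theta_t+a'\theta_t^\perp$. With conditional probability at least $c\varepsilon_t$, there is therefore a hit with $|\lambda|\ge1/8$ and $\lambda aa'\le0$. Since $|a|+|a'|\ge1$, such a hit gives

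$$|\langle\mu,\theta_{t+1}-\theta_t\rangle|=|a|\Big(1-\frac1{\sqrt{1+\lambda^2}}\Big)+\frac{|\lambda a'|}{\sqrt{1+\lambda^2}}\ge c.$$

By Lévy's form of the Borel–Cantelli lemma [11], adapted events almost surely occur infinitely often on the set where their conditional probabilities have infinite sum. As $\sum_t\varepsilon_t=\infty$, these jumps recur on almost every path with $D_t\to0$. Hence $\Pr[D_t\to0]=0$. □

### C. Dependence on the Modulus of Continuity

Condition (1) excludes the preceding example. In the full generality of H2, however, the step sizes must also reflect the smoothness of the problem.

**Proposition 3.** *There is an instance of H1–H5 satisfying (1) in which C4 fails with probability at least $1/2$.*

*Proof.* Take $\varepsilon_t=t^{-1/3}$, so that (1) holds, and put $\beta\triangleq1/100$. Let $p$ be a smooth even density on $\mathbb R$, positive exactly on $(-1,1)$. For $\theta\in\mathbb R^2$ with polar angle $\alpha$, let

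$$f(x,\theta)=x\,h(\alpha),\qquad h(0)=1,\qquad h'(\alpha)=\tfrac14\operatorname{sgn}(\sin\alpha)|\sin\alpha|^\beta.$$

Then $h$ is $2\pi$-periodic and $1\le h\le2$. Start from $\alpha_1=\pi/2$ and $\eta_{0,1}=1/2$.

We first bound the threshold. We have $\varphi(\tau_t)-1/2=-a_t\eta_{0,t}$ with $0\le a_t\le\max p$. For small $\kappa$, the product $\Pi_t\triangleq\prod_{s<t}(1-\kappa a_s/s)$ lies in $[t^{-\beta}/2,1]$. By (2), $\eta_{0,t}/\Pi_t$ is a martingale with increments bounded by $4\kappa t^{\beta-1}$. Doob's maximal inequality [11] bounds the probability that it ever leaves $[1/4,3/4]$ by $16\sum_t(4\kappa t^{\beta-1})^2$. So, for small $\kappa$, with probability at least $3/4$,

$$t^{-\beta}/8\le\eta_{0,t}\le3/4\quad\text{for all }t.\tag{10}$$

We next bound the angle. A hit at $x$ gives $\alpha_{t+1}=\alpha_t\pm\arctan\big(t^{-5/12}xh'(\alpha_t)/2\big)$. Put $\delta_t\triangleq\delta t^{-2}$ and suppose $|\sin\alpha_t|\ge\delta_t$. For either sign, this function of $x\in[-1,1]$ is monotone, has range shorter than $1$, and has slope at least $ct^{-5/12}\delta_t^\beta$ in absolute value. Hence $|\sin\alpha_{t+1}|<\delta_{t+1}$ has conditional probability at most $Ct^{5/12}\delta_t^{1-\beta}$, with $C$ independent of $\delta$. For small $\delta$, these bounds sum to less than $1/4$.

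With probability at least $1/2$, therefore, (10) holds and $|\sin\alpha_t|\ge\delta_t$ for all $t$. On this event $G_\theta(\tau_t)=0$, whereas

$$\frac{\|\nabla_\theta W(\tau_t)\|}{r_t}=t^{1/8}\,\big|\varphi(\tau_t)-\tfrac12\big|\;p\Big(\frac{\eta_{0,t}}{h(\alpha_t)}\Big)\frac{\eta_{0,t}|h'(\alpha_t)|}{h(\alpha_t)^2}\ge c\,t^{1/8}\eta_{0,t}^2\,\delta_t^\beta\ge c\,t^{1/8-4\beta}\to\infty.\quad\square$$

## IV. Convergence of the Algorithm

**Theorem 4.** *Given H1–H3, H5, and*

$$\sum_t\rho_t<\infty,\quad\text{where}\quad\rho_t\triangleq\gamma_{1,t}\,\omega(\gamma_{1,t})+\gamma_{3,t}\,\omega(\gamma_{3,t})+\gamma_{2,t}\,\omega(\varepsilon_t)^2+\gamma_{2,t}\,\omega\Big(\frac{\gamma_{2,t}}{\varepsilon_t}\Big),\tag{11}$$

*Algorithm 1 almost surely*

1) *satisfies C1, with limit zero;*
2) *satisfies C2, and moreover $\varphi(\tau_t)\to\varphi_*$;*
3) *satisfies C3 and C4 along a common subsequence.*

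For $\omega(s)=s$, the first three terms of $\rho_t$ are summable by (4), so (11) is exactly (1).

*Proof.* Let $V_t\triangleq r_tU+W$, and let $\Delta_t$ be the increment of the parameters in (2), before the normalization (3). Collect the quantities in C3 and C4 into

$$H_t\triangleq\big(G_\theta+r_t^{-1}\nabla_\theta W,\ G_{\eta_1}\big)(\tau_t).$$

We use Doob's theorem that nonnegative supermartingales and $L^2$-bounded martingales converge almost surely to finite limits [11].

**1. Bounded parameters.** Let $M$ be the maximum of $|f|$ on $X\times\{\|\theta\|=1\}$. The threshold $\eta_0$ has bounded increments. It cannot rise while above $M$, where $\widehat\varphi=0$, and cannot fall while below $-M$, where $\widehat\varphi=1$. So it is bounded by a constant, and hence so is $\widehat G_{\eta_1}$.

If $\eta_{1,t}>M$, then $J\le0$ and $\tilde\eta_{1,t+1}\le\eta_{1,t}$. Together with (3), this bounds $\eta_1$ and $\tilde\eta_1$. Finally, scale invariance gives $\langle\theta,\nabla_\theta f\rangle=0$, so the correction of $\theta_t$ is orthogonal to $\theta_t$. All segments $[\tau_t,\tau_t+\Delta_t]$ thus lie in one set $K$ of Lemma 1.

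**2. Descent inequality.** Step (3) leaves $\varphi$ and $W$ unchanged. It cannot increase the loss (8), because on $\{u>\eta_0\}$, raising $\eta_1$ to $\eta_0$ shrinks $u-\eta_1$ without changing its sign. Since also $U\ge0$ and $r_{t+1}\le r_t$, Lemma 1 and the mean value theorem give

$$V_{t+1}(\tau_{t+1})\le V_t(\tau_t+\Delta_t)\le V_t(\tau_t)+\langle\nabla V_t(\tau_t),\Delta_t\rangle+C\|\Delta_t\|\,\omega(\|\Delta_t\|).\tag{12}$$

Let $A_t$ be the event that the second sub-batch hits the band. Its conditional probability is at most $C\varepsilon_t$ by (6), and $\|\Delta_t\|\le C\max\{\gamma_{1,t},\gamma_{3,t},\mathbb 1[A_t]\gamma_{2,t}/\varepsilon_t\}$. Therefore

$$\mathbb E_t\big[\|\Delta_t\|\,\omega(\|\Delta_t\|)\big]\le C\rho_t.\tag{13}$$

Now consider the linear term of (12). In the coordinates $(\theta,\eta_1)$, the gradient of $V_t$ is $r_tH_t$. By independence of the sub-batches and (6), the mean step in these coordinates is $-\gamma_{2,t}(r_tH_t+b_t)$ with $\|b_t\|\le C\omega(\varepsilon_t)$. Their mean contribution is

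$$-\gamma_{2,t}\langle r_tH_t,\,r_tH_t+b_t\rangle\le-\tfrac12\gamma_{2,t}r_t^2\|H_t\|^2+\tfrac12\gamma_{2,t}\|b_t\|^2.$$

Since $\varphi$ is nonincreasing in $\eta_0$, the remaining coordinate contributes

$$\kappa\gamma_{3,t}(\varphi-\varphi_*)\Big(r_tG_{\eta_0}+(\varphi-\varphi_*)\frac{\partial\varphi}{\partial\eta_0}\Big)\le Cr_t\gamma_{3,t}.$$

Altogether,

$$\mathbb E_tV_{t+1}(\tau_{t+1})\le V_t(\tau_t)-\tfrac12\gamma_{2,t}r_t^2\|H_t\|^2+R_t,\tag{14}$$

where $R_t\triangleq C(\rho_t+r_t\gamma_{3,t})$ is deterministic, and summable by (5) and (11).

**3. Stationarity.** By (14),

$$V_t(\tau_t)+\tfrac12\sum_{s<t}\gamma_{2,s}r_s^2\|H_s\|^2+\sum_{s\ge t}R_s$$

is a nonnegative supermartingale, so it converges almost surely. Its middle term is then bounded and nondecreasing, so that term and $V_t(\tau_t)$ both converge. Since $\sum_t\gamma_{2,t}r_t^2=\infty$, we get $\liminf_t\|H_t\|=0$. This is conclusion 3).

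**4. Feasibility.** Put $e_t\triangleq\varphi(\tau_t)-\varphi_*$. Monotonicity and (5) force $r_t\to0$, and $U(\tau_t)$ is bounded, so the convergence of $V_t(\tau_t)$ implies that of $|e_t|$. By (13), $\sum_t\|\Delta_t\|\,\omega(\|\Delta_t\|)$ has finite mean. Hence $|e_{t+1}-e_t|\le C\|\Delta_t\|\to0$ almost surely, and $e_t$ itself has a limit.

Summing the threshold recursion in (2) gives

$$\frac{\eta_{0,T}-\eta_{0,1}}{\kappa}=\sum_{t<T}\gamma_{3,t}\,e_t+\sum_{t<T}\gamma_{3,t}\big(\widehat\varphi_t-\varphi(\tau_t)\big),$$

where $\widehat\varphi_t$ is the estimate used at time $t$. The left side is bounded. The last sum converges almost surely, being a martingale with variance at most $\sum_t\gamma_{3,t}^2$. As $\sum_t\gamma_{3,t}=\infty$, the limit of $e_t$ must be zero. This proves conclusions 2) and 1). □

Condition (11) excludes no density or decision function allowed by H2 and H3. In the Lipschitz case, (9) with $\varepsilon_t=t^{-1/3}$ is an admissible schedule. For an arbitrary modulus, divide time into blocks of lengths $N_k$, and on the $k$th block set

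$$\gamma_{1,t}=\frac1{N_k},\qquad\gamma_{2,t}=\frac k{N_k},\qquad\gamma_{3,t}=\frac1{kN_k},\qquad\varepsilon_t=N_k^{-1/2}.$$

This block contributes $k^{-2}$, $k^{-1}$, and $k^{-1}$ to the three series in (5). Its contributions to (4) and (11) tend to zero as $N_k\to\infty$. Any sufficiently fast growth of $N_k$ therefore gives H5 and (11).

## V. Conclusions

The convergence theorem of [1] is false under its printed hypotheses. With one added step-size condition, all four of its conclusions follow from a smoothness lemma, a descent inequality, and a summation of the threshold updates. The argument also removes the positivity hypothesis, identifies the limit of the criterion, and gives feasibility along the whole sequence. The counterexamples show that some condition on the band width is needed, and that (1) alone does not suffice for every continuously differentiable decision function. We do not claim that (11) is the weakest possible repair. In particular, we leave open whether (1) suffices for a linear decision function and a merely continuous density.
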